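# What a coefficient is worth: minimax rates in weighted $L_1$ spaces for densities of moving averages with arbitrary lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a moving average with $N+1$ non-zero coefficients, kernel estimators of the stationary density gain the smoothness of the innovation density once for each coefficient. We ask whether more can be gained. Let the coefficients be bounded away from zero and infinity, and let the innovation density range over a sufficiently large ball of functions with smoothness $\alpha$ in $L_p$ and sufficiently fast polynomial decay. When the lags are unrestricted, the minimax rate in weighted $L_1$-norms is exactly $n^{-r/(2r+1)}$, with
$$r=(N+1)\alpha+N\min\{1/2,\,1-1/p\}.$$
The lower bound uses lags of the order of the sample size. For every choice of lags, the best linear estimators reach only $r=(N+1)\alpha$. Hence kernel estimators are minimax in this model precisely when $p=1$, which includes the case of bounded variation. The main tool is a sharp entropy bound for convolutions.

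*Key words and phrases.* Metric entropy, smoothness of convolutions, linear estimator, minimum distance estimator.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations from a moving average
$$X_t=\sum_{i=0}^N a_i\varepsilon_{t-s_i}\tag{1.1}$$
with independent innovations of density $f$, lags $0=s_0<s_1<\dots<s_N$, and non-zero coefficients $a_0=1,a_1,\dots,a_N$. The stationary density $g$ is the convolution of the $N+1$ densities $f(\cdot/a_i)/|a_i|$. Put $v(x)=1+|x|$ and $V=v^\gamma$ with $\gamma\ge0$, and write $\|h\|_V=\int V|h|$. Schick and Wefelmeyer (2008, Theorem 2.2) study the kernel estimator
$$\hat g(x)=\frac1{nb}\sum_{t=1}^n k\Big(\frac{x-X_t}{b}\Big).$$
For $f$ of finite weighted variation, under moment conditions and with a kernel of high order, they prove
$$\|\hat g-g\|_V=O_P\big((nb)^{-1/2}\big)+O(b^{N+1}).\tag{1.2}$$

The exponent in (1.2) counts the coefficients and ignores the lags. Each coefficient is worth one derivative, which is the smoothness of $f$. Is that all a coefficient is worth? A convolution might be easier to estimate than a general density of the same smoothness, even when the time order is of no use.

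The answer depends on the norm in which $f$ is smooth. Let $f$ have smoothness $\alpha>0$ in $L_p$ and sufficiently fast polynomial decay; Definition 2.1 makes this precise. Let the $|a_i|$ be bounded away from zero and infinity. Set
$$\kappa=\min\{1/2,\,1-1/p\},\qquad r_0=(N+1)\alpha,\qquad r=r_0+N\kappa .\tag{1.3}$$
For sufficiently large balls of such densities we prove the following.

(i) The minimax risk in the $V$-norm, taken over $f$, the coefficients and all lags, has exact order $n^{-r/(2r+1)}$.

(ii) For every choice of coefficients and lags, the minimax risk among linear estimators has exact order $n^{-r_0/(2r_0+1)}$, and a kernel estimator attains it.

Bounded variation is the case $\alpha=p=1$. There $r=r_0=N+1$, so the rate given by (1.2) cannot be improved uniformly in the lags. For $p>1$, each further coefficient is worth $\alpha+\kappa$ derivatives, of which a kernel estimator collects only $\alpha$. If $N=1$ and $f$ is Lipschitz with bounded support, the two rates are $n^{-5/12}$ and $n^{-2/5}$. If $p\ge2$ and $\alpha\downarrow0$, the minimax exponent tends to $N/(2N+2)$ while that of linear estimators tends to zero. No such gap occurs for ordinary Besov balls on an interval, where linear estimators are optimal in $L_1$ for every $p$; see Donoho, Johnstone, Kerkyacharian and Picard (1996).

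The gain has a simple explanation when $p\ge2$. At frequencies of order $T$, each factor of $g$ has $L_2$-norm of order at most $T^{-\alpha}$. The convolution can be as large as $T^{-r_0}$ only if the factors concentrate on a few common frequencies, and a nonlinear estimator can find these. If the factors are spread over $T$ frequencies, the convolution has size $T^{-r_0-N/2}$. This resembles estimation over $\ell_q$-balls with $q<2$, as in Donoho and Johnstone (1994). The range $1<p<2$ is harder, because a bound on the Fourier coefficients of one factor does not control its action on $L_p$. There we encode the tall spikes of the factors directly, and split the rest into a part that is small in $L_1$ and a part that is sparse in frequency.

For fixed lags, invertibility and a sufficiently smooth $f$ allow the rate $n^{-1/2}$, because the innovations can be reconstructed. See Saavedra and Cao (1999) and Schick and Wefelmeyer (2004) and (2007), and Frees (1994) for directly observed summands. Our lower bound in (i) concerns long lags, which make the observations independent. Thus (i) also gives the minimax rate for estimating the density of a weighted sum from independent copies of the sum. Work on grouped data, such as Duval and Kappus (2016), has such observations but estimates $f$. The closest idea known to us is due to Diakonikolas, Kane and Stewart (2015), who use sparsity of the Fourier transform to learn sums of bounded integer-valued variables. To our knowledge the exponent $r$ has not appeared in the literature.

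The theorems are collected in Section 2. Section 3 bounds the risks of two estimators. Section 4 constructs innovation densities with explicit stationary densities, and Section 5 derives the lower bounds from them. Section 6 reduces the entropy bound to a covering bound for trigonometric polynomials, which is proved in Section 7.

## 2. Results

Fix an integer $N\ge1$ and numbers $A\ge1$, $\gamma\ge0$, $\alpha>0$, $1\le p\le\infty$ and $L>0$. With the notation (1.3), fix also
$$\beta>2\gamma+2+r.\tag{2.1}$$
We always assume $1/A\le|a_i|\le A$. Positive constants $c$ and $C$ may depend on these parameters, and in lower bounds also on $a_1,\dots,a_N$. They never depend on $n$, $f$ or the lags.

Let $d$ be the smallest integer with $d\ge\alpha$. Put $\Delta_th=h(\cdot+t)-h$ and
$$\|h\|_{\alpha,p}=\|h\|_p+\sup_{t\ne0}|t|^{-\alpha}\|\Delta_t^dh\|_p .$$
Fix a smooth function $\chi\ge0$ that vanishes outside $[-1,1]$ and satisfies $\sum_{m\in\mathbb Z}\chi(\cdot-m)=1$.

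**Definition 2.1.** The class $\mathcal F$ consists of the densities $f$ with
$$\|\chi f(\cdot+m)\|_{\alpha,p}\le L\,v(m)^{-\beta},\qquad m\in\mathbb Z .$$
We write $\mathcal G$ for the set of stationary densities of the processes (1.1) with $f\in\mathcal F$.

For $p=\infty$ this is a weighted Hölder ball. For $\alpha=p=1$ it is a weighted ball of densities of bounded variation.

**Definition 2.2.** An estimator is *linear* if it has the form $n^{-1}\sum_{t=1}^n\Psi(x,X_t)$, where $\Psi$ is measurable and $E\int|\Psi(x,X_1)|\,dx$ is finite for all $f\in\mathcal F$. The function $\Psi$ may depend on $n$, the coefficients and the lags.

**Definition 2.3.** A *$(\delta,K)$-net* for a set in a normed space is a collection of at most $e^K$ points of the space such that every element of the set is within distance $\delta$ of one of them.

The lower bounds require $L\ge L_0$, where $L_0$ is specified in Section 4 and depends only on $\alpha$, $p$, $\beta$ and $\chi$.

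**Theorem 2.1.** *There is an estimator $\tilde g$, symmetric in the observations and depending only on $n$ and the fixed parameters, such that*
$$E\|\tilde g-g\|_V\le Cn^{-r/(2r+1)}$$
*for all $f\in\mathcal F$, all coefficients and all lags.*

*Proof:* Let $\delta=n^{-r/(2r+1)}$. Proposition 6.2 provides a $(\delta,Cn^{1/(2r+1)})$-net for $\mathcal G$. Apply Proposition 3.2 to this net. □

**Theorem 2.2.** *Let $L\ge L_0$ and fix the coefficients. If $s_i-s_{i-1}\ge n$ for $i=1,\dots,N$, then every estimator $\bar g$ satisfies*
$$\sup_{f\in\mathcal F}P\big(\|\bar g-g\|_1\ge cn^{-r/(2r+1)}\big)\ge1/2 .$$
*This holds even if $\bar g$ uses the coefficients and the lags.*

*Proof:* No two observations share an innovation, so they are independent with density $g$. Take the densities of Proposition 5.1, with $J$ the smallest power of two such that $J\ge4$ and $J^{2r+1}\ge4C_1n$. The Kullback–Leibler divergence between any two of the resulting laws of the sample is at most $nC_1J^{-2r}\le J/4$. By Fano's inequality (see Tsybakov, 2009), every rule for identifying one of these $e^J$ or more laws has maximal error probability at least $1-(J/4+\log2)/J>1/2$. Apply this to the rule that selects the stationary density nearest to $\bar g$ in $L_1$. □

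**Theorem 2.3.** *For a suitable kernel and $b=n^{-1/(2r_0+1)}$,*
$$E\|\hat g-g\|_V\le Cn^{-r_0/(2r_0+1)}$$
*for all $f\in\mathcal F$, all coefficients and all lags. Conversely, let $L\ge L_0$ and fix the coefficients. For every choice of lags, every linear estimator $\bar g$ satisfies*
$$\sup_{f\in\mathcal F}E\|\bar g-g\|_1\ge cn^{-r_0/(2r_0+1)} .$$

*Proof:* Use Proposition 3.1, and Proposition 5.2 with $J=\lfloor n^{1/(2r_0+1)}\rfloor$. □

Since $V\ge1$, the lower bounds hold in the $V$-norm as well. This proves (i) and (ii) and gives the following dichotomy.

**Corollary 2.1.** *Let $L\ge L_0$. In the model with unrestricted lags, a linear estimator can attain the minimax rate in the $V$-norm if and only if $p=1$.*

The exponent $r$ measures the size of $\mathcal G$.

**Theorem 2.4.** *Let $L\ge L_0$. As $\delta\to0$, the logarithm of the number of $V$-norm balls of radius $\delta$ needed to cover $\mathcal G$ has exact order $\delta^{-1/r}$.*

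*Proof:* Combine Propositions 5.1 and 6.2. □

The estimator of Theorem 2.1 searches through a net, and we make no claim about fast computation or adaptation to $\alpha$ and $p$. Condition (2.1) is stronger than the moment condition behind (1.2) and has not been optimized.

We close this section with some notation. For $2\pi$-periodic functions, norms and convolutions refer to normalized Lebesgue measure on a period, and $h[j]$ is the $j$-th Fourier coefficient. A trigonometric polynomial $h$ of degree at most $T$ satisfies Bernstein's inequality $\|h'\|_p\le T\|h\|_p$. For $8T$ equidistant points $x_k$ of a period, this implies
$$\|h\|_\infty\le2\max_k|h(x_k)|,\qquad\sum_k|h(x_k)|\le15T\|h\|_1 .\tag{2.2}$$
The Fejér kernel $F_T\ge0$ has coefficients $(1-|j|/T)_+$. The de la Vallée Poussin kernel $W_T=2F_{2T}-F_T$ satisfies $\|W_T\|_1\le3$. Its coefficients lie in $[0,1]$, equal one for $|j|\le T$, and vanish for $|j|\ge2T$. For these facts and for Jackson's theorem, see DeVore and Lorentz (1993).

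## 3. Behavior of the estimators

Let $\mathcal C$ be the set of convolutions $h_0*\dots*h_N$ of real functions that vanish outside $[-A-1,A+1]$ and satisfy $\|h_i\|_{\alpha,p}\le1$. For $\mathbf m=(m_0,\dots,m_N)\in\mathbb Z^{N+1}$ put $v_{\mathbf m}=\prod_iv(m_i)$.

**Lemma 3.1.** *If $f\in\mathcal F$, then $E[v^{2\gamma+1+r}(X_1)]\le C$, and*
$$g=C\sum_{\mathbf m}v_{\mathbf m}^{-\beta}\,h_{\mathbf m}(\cdot-m_0-\dots-m_N)\quad\text{with }h_{\mathbf m}\in\mathcal C.\tag{3.1}$$

*Proof:* We have $\int v^sf\le C\sum_mv(m)^{s-\beta}$, which is finite for $s=2\gamma+1+r$ by (2.1). The moment bound now follows from $v(x+y)\le v(x)v(y)$.

Write $f=\sum_m\chi(\cdot-m)f$ and dilate by $a_i$. The $m$-th piece is then supported within distance $A$ of $a_im$. Group the pieces according to the integer $m_i$ nearest to $a_im$. A group has at most $A+1$ members. Its sum is supported within distance $A+1$ of $m_i$ and has $\|\cdot\|_{\alpha,p}$-norm at most $Cv(m_i)^{-\beta}$. Convolving these decompositions gives (3.1). □

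If $h$ is supported in a fixed bounded interval, then
$$\|h(\cdot-m_0-\dots-m_N)\|_V\le Cv_{\mathbf m}^\gamma\|h\|_1 .\tag{3.2}$$
Note also that $X_t$ and $X_{t'}$ share an innovation only if $t-t'$ is a difference of two lags. So each observation shares innovations with at most $N(N+1)$ others.

Let $D_0=(N+1)d$, let $k_0$ be the uniform density on $[-1,1]$, and take the kernel
$$k(x)=\sum_{j=1}^{D_0}(-1)^{j+1}\binom{D_0}{j}\frac1j\,k_0(x/j).$$

**Proposition 3.1.** *With this kernel, $E\|\hat g-g\|_V\le C((nb)^{-1/2}+b^{r_0})$ for $f\in\mathcal F$ and $0<b\le1$.*

*Proof:* We have $\Delta_t^{D_0}(h_0*\dots*h_N)=\Delta_t^dh_0*\dots*\Delta_t^dh_N$. Thus (3.1) and (3.2) give $\|\Delta_t^{D_0}g\|_V\le C|t|^{r_0}$ for $|t|\le1$. Since
$$g-E\hat g=(-1)^{D_0}\int\Delta^{D_0}_{by}g\;k_0(y)\,dy,$$
the bias has $V$-norm at most $Cb^{r_0}$.

For the variance we argue as in Schick and Wefelmeyer (2008, Section 3), counting only dependent pairs. This gives $n\operatorname{Var}\hat g(x)\le(N^2+N+1)b^{-2}E[k^2((x-X_1)/b)]$. By the Cauchy–Schwarz inequality and Lemma 3.1,
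$$E\|\hat g-E\hat g\|_V^2\le\int v^{-1-r}\int v^{2\gamma+1+r}\operatorname{Var}\hat g\le\frac C{nb}.\qquad\square$$

The second estimator is a weighted version of the minimum distance estimator of Yatracos (1985); see also Devroye and Lugosi (2001). Let $\mathcal H$ be a finite set of functions with finite $V$-norm. Let $\mathcal T$ consist of the functions $V\operatorname{sign}(h-h')$ with $h,h'\in\mathcal H$. Choose $\tilde g\in\mathcal H$ to minimize
$$\varrho(h)=\max_{u\in\mathcal T}\Big|\int uh-\frac1n\sum_{t=1}^nu(X_t)\Big|,$$
breaking ties by a fixed ordering.

**Proposition 3.2.** *If $\mathcal H$ is a $(\delta,K)$-net for $\mathcal G$ in the $V$-norm, with $K\ge1$, then $E\|\tilde g-g\|_V\le3\delta+C(K/n)^{1/2}$ for $f\in\mathcal F$.*

*Proof:* Pick $h\in\mathcal H$ with $\|h-g\|_V\le\delta$. Then
$$\|\tilde g-h\|_V\le\varrho(\tilde g)+\varrho(h)\le2\varrho(h)\le2\delta+2\varrho(g).$$
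It remains to bound $E\varrho(g)$. Let $\tau=(n/K)^{1/2}$. Replacing each $u$ by $u\mathbf 1[V\le\tau]$ changes $E\varrho(g)$ by at most $2E[V^2(X_1)]/\tau$.

Following the coloring device of Janson (2004), partition $\{1,\dots,n\}$ greedily into $N^2+N+1$ classes within which no innovation is shared. In each class the observations are independent. The truncated functions are bounded by $\tau$ and have second moments at most $C$, and there are at most $e^{2K}$ of them. By the maximal form of Bernstein's exponential inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2), the expected maximum of the absolute centered sums over one class is at most $C(\sqrt{nK}+\tau K)$. Adding over the classes gives $E\varrho(g)\le C(K/n)^{1/2}$. □

## 4. A family of innovation densities

Let $w$ be an even density in the Schwartz class whose characteristic function $\varphi_w$ vanishes outside $(-1,1)$. For example, take the normalized square of a real even function whose Fourier transform is smooth and supported in $[-1/2,1/2]$. Set
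$$L_0=1+\sup_m v(m)^\beta\|\chi w(\cdot+m)\|_{\alpha,p}.$$
Fix the coefficients. Let $g_0$ be the stationary density for $f=w$, and $\varphi_0$ its characteristic function. Put $D=2A$. Since $\varphi_0(Dj)=0$ for all integers $j\ne0$, every continuous $2\pi$-periodic function $\Phi$ satisfies
$$\int g_0(x)\Phi(Dx)\,dx=\Phi[0].\tag{4.1}$$

Let $\mathcal U=\{|a_0|,\dots,|a_N|\}$ and let $\mu$ be its cardinality. Choose an integer $M>4$ so large that, with $\zeta=3A/M$, distinct points of the finite set $\{0\}\cup\{uu':u,u'\in\mathcal U\}$ are more than $(A+1)\zeta$ apart. This set contains $\mathcal U$, because $1\in\mathcal U$.

Given a positive integer $J$, call a frequency $j$ *low* if $|j|\le2J$, and *high* if $\big||j|-MJ\big|\le2J$. Let $0<\lambda\le1/8$. Call a real even trigonometric polynomial $G$ *admissible* if it has only low and high frequencies and
$$G[0]=1,\qquad G\ge1/2,\qquad\|G-1\|_p\le5\lambda J^{-\alpha}.$$
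For such $G$ set
$$f_G(x)=w(x)\,\frac1\mu\sum_{u\in\mathcal U}G(uDx).$$

**Lemma 4.1.** *Let $L\ge L_0$. There is a choice of $\lambda$, independent of $J$, for which $f_G\in\mathcal F$ whenever $G$ is admissible. The corresponding stationary density satisfies $g_G\ge2^{-N-1}g_0$ and*
$$g_G(x)=g_G^{\rm low}(x)+g_0(x)\sum_{j\text{ high}}\big(G[j]/\mu\big)^{N+1}e^{\mathrm ijDx}.\tag{4.2}$$
*Here $g_G^{\rm low}$ depends only on the low coefficients of $G$. It equals $g_0$ if $G[0]$ is the only non-zero low coefficient.*

*Proof:* The Fourier transform of $f_G$ is
$$\varphi(t)=\frac1\mu\sum_{u\in\mathcal U}\sum_jG[j]\,\varphi_w(t+uDj).$$
Since $uD\ge2$, we have $\varphi(0)=1$. Also $f_G\ge w/2$. So $f_G$ is a density and $g_G\ge2^{-N-1}g_0$.

Let $R=\chi\,(f_G-w)(\cdot+m)$. Leibniz's rule, Bernstein's inequality and the rapid decay of $w$ and its derivatives give
$$\|R\|_p\le C\lambda v(m)^{-\beta}J^{-\alpha},\qquad\|R^{(d)}\|_p\le C\lambda v(m)^{-\beta}J^{d-\alpha}.$$
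Hence
$$\|\Delta_t^dR\|_p\le C\lambda v(m)^{-\beta}J^{-\alpha}\min\{1,J|t|\}^d\le C\lambda v(m)^{-\beta}|t|^\alpha .$$
Thus $f_G\in\mathcal F$ for small $\lambda$.

Put $T=MDJ$. We split $\varphi$ into parts located at the points of $\{0\}\cup\mathcal U$. The part at $0$ collects all terms with $j$ low. The part at $u\in\mathcal U$ collects the terms with this $u$ and $j$ high. The part at $u$ vanishes unless $\big||t|/T-u\big|\le\zeta$.

The characteristic function of $g_G$ is $\prod_i\varphi(a_it)$. As $a_0=1$, it vanishes unless $|t|/T$ is within $\zeta$ of some $u\in\{0\}\cup\mathcal U$. In that case $|a_it|/T$ is within $A\zeta$ of $u|a_i|$. By the choice of $M$, only a part located at $u|a_i|$ can contribute to $\varphi(a_it)$. There are three cases.

If $u=0$, only low coefficients enter. This defines $g_G^{\rm low}$ and gives its stated properties.

If $u\notin\{0,1\}$, then $u|a_i|\notin\mathcal U$ for some $i$: take the largest $|a_i|$ if $u>1$ and the smallest if $u<1$. So the product vanishes.

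If $u=1$, the evenness of $G$ gives $\varphi(a_it)=\mu^{-1}\sum_{j\text{ high}}G[j]\varphi_w(a_i(t+Dj))$. The $j$-th term vanishes outside the interval $|t+Dj|<A$, and these intervals are disjoint. The product therefore equals $\sum_{j\text{ high}}(G[j]/\mu)^{N+1}\varphi_0(t+Dj)$, which is the transform of the last term in (4.2). □

## 5. Lower bounds

Throughout this section $L\ge L_0$, the coefficients are fixed, and $\lambda$ is as in Lemma 4.1. For $\theta\in\mathbb R^J$ put
$$Q_\theta(x)=2\sum_{j=1}^J\theta_j\cos\big((MJ+j)x\big).$$
We obtain separation in $L_1$ by comparing volumes, a method used by Kashin and Temlyakov (1994). The next lemma is a known estimate of this kind, and we include its short proof.

**Lemma 5.1.** *Let $\Theta=\{\theta\in[-1,1]^J:\|Q_\theta\|_\infty\le6\sqrt J\}$. Then $\operatorname{vol}\Theta\ge c^J$, and*
$$\operatorname{vol}\{y\in\mathbb R^J:\|Q_y\|_1\le\rho\}\le(C\rho J^{-1/2})^J,\qquad\rho>0 .$$

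*Proof:* Let $P_\theta(x)=\sum_j\theta_je^{\mathrm ijx}$, so that $|Q_\theta|\le2|P_\theta|$. By (2.2), $\Theta$ contains the intersection of the $17J$ symmetric slabs
$$|\theta_j|\le1,\qquad|\operatorname{Re}P_\theta(x_k)|\le\sqrt J,\qquad|\operatorname{Im}P_\theta(x_k)|\le\sqrt J .$$
Each slab has standard Gaussian measure at least $2/3$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. The Gaussian density is below one, so $\operatorname{vol}\Theta\ge(2/3)^{17J}$.

If $\|Q_y\|_1\le\rho$ and $\theta\in\Theta$, then $2\langle y,\theta\rangle=(Q_yQ_\theta)[0]\le6\sqrt J\rho$. Hence $y\in3\sqrt J\rho\,\Theta^\circ$, where $\Theta^\circ$ is the polar body. Santaló's inequality (see Pisier, 1989) bounds $\operatorname{vol}\Theta\cdot\operatorname{vol}\Theta^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/J)^J$. This gives the second claim. □

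**Proposition 5.1.** *For every power of two $J$ there are at least $e^J$ densities in $\mathcal F$ such that the stationary densities $g,g'$ of any two of them satisfy*
$$\|g-g'\|_1\ge cJ^{-r},\qquad\int(g-g')^2/g'\le C_1J^{-2r}.$$

*Proof:* We first choose a polynomial $B$ with a flat spectrum. For $p\ge2$, let $\sigma_1,\dots,\sigma_J$ be the Rudin–Shapiro signs, for which $|\sum_j\sigma_je^{\mathrm ijx}|\le\sqrt{2J}$ (Rudin, 1959). Set $B=J^{-1/2}Q_\sigma$. For $p<2$, set
$$B(x)=J^{-\kappa}\big(F_{2J}(x)(1+\cos MJx)-1\big),$$
and note that $\|F_{2J}\|_p\le(2J)^\kappa$. In both cases $B$ is real and even, has only low and high frequencies, and satisfies
$$B[0]=0,\quad B\ge-3,\quad\|B\|_p\le4,\quad\tfrac14J^{-\kappa}\le|B[MJ+j]|\le J^{-\kappa}\quad(1\le j\le J).$$
Therefore
$$G_\theta=1+\lambda J^{-\alpha}\big(B+\tfrac18J^{-1/2}Q_\theta\big)$$
is admissible for $\theta\in\Theta$. Let $g_\theta$ be the corresponding stationary density, and define $y(\theta)\in\mathbb R^J$ by $y_j(\theta)=(G_\theta[MJ+j]/\mu)^{N+1}$.

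The coordinate $y_j$ depends only on $\theta_j$. Since $\frac18J^{-1/2}\le\frac12|B[MJ+j]|$, it is monotone on $[-1,1]$, with
$$cJ^{-r-1/2}\le|\partial y_j/\partial\theta_j|\le CJ^{-r-1/2}.\tag{5.1}$$
By (4.2), $g_\theta-g_{\theta'}=g_0\,Q_y(D\,\cdot)$ with $y=y(\theta)-y(\theta')$. So (4.1), (5.1) and $g_{\theta'}\ge2^{-N-1}g_0$ give
$$\|g_\theta-g_{\theta'}\|_1=\|Q_y\|_1,\qquad\int(g_\theta-g_{\theta'})^2/g_{\theta'}\le2^{N+2}\sum_jy_j^2\le C_1J^{-2r}.$$

By (5.1) and Lemma 5.1, the set $y(\Theta)$ has volume at least $(cJ^{-r-1/2})^J$. Take a maximal subset that is $\rho$-separated in the norm $y\mapsto\|Q_y\|_1$. The balls of radius $\rho$ around its points cover $y(\Theta)$. By Lemma 5.1 it has at least $(cJ^{-r}/\rho)^J$ points, with a new constant $c$. Now choose $\rho=cJ^{-r}/e$. □

**Proposition 5.2.** *For every choice of lags, every linear estimator $\bar g$ and every integer $1\le J\le n$,*
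$$\sup_{f\in\mathcal F}E\|\bar g-g\|_1\ge c\min\{J^{-r_0},(J/n)^{1/2}\}.$$

*Proof:* Denote the supremum by $R$. For $1\le j\le J$, the polynomial $1+2\lambda J^{-\alpha}\cos((MJ+j)x)$ is admissible. By (4.2) it yields the stationary density
$$g_j(x)=g_0(x)(1+2\xi\cos t_jx),\qquad t_j=D(MJ+j),\qquad\xi=(\lambda/\mu)^{N+1}J^{-r_0}.$$
We may assume $R\le\xi/4$. In the rest of the proof, expectations refer to $f=w$.

The means $m_j(x)=\int\Psi(x,y)g_j(y)\,dy$ satisfy $\|m_j-g_j\|_1\le R$ for $j=0,\dots,J$. Integrate $(m_j-m_0)-(g_j-g_0)$ against $\cos t_jx$ and use (4.1). This gives
$$2\xi\int E[\Psi(x,X_1)\cos t_jX_1]\cos t_jx\,dx\ge\xi-2R\ge\xi/2 .$$
Put
$$Y_t(x)=\Psi(x,X_t)-m_0(x),\qquad Z_t(x)=\sum_{j=1}^J\cos t_jx\,\cos t_jX_t .$$
Then $|Z_t|\le J$, and (4.1) gives $EZ_t=0$ and $EZ_t^2\le J/2$. Summing over $j$, we obtain
$$\int E[Y_1(x)Z_1(x)]\,dx\ge J/4.\tag{5.2}$$

Now fix an $x$ for which $Y_1(x)$ is integrable. Since $\varphi_w(a_it_j)=0$, integrating out any one innovation of $X_t$ turns $Z_t$ into zero. For $t'\ne t$, some innovation of $X_t$ does not occur in $X_{t'}$. Hence $E[Y_{t'}Z_t]=0$.

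Choose greedily a set $I\subset\{1,\dots,n\}$ with $|I|\ge n/(N+1)^4$ such that no difference of distinct elements of $I$ is a sum of two differences of lags. Then every observation shares innovations with at most one $X_t$, $t\in I$. The conditional expectation of $\sum_{t=1}^nY_t$ given the innovations of these $X_t$ therefore has the form $\sum_{t\in I}\tilde Y_t$. Here $\tilde Y_t$ is a centered function of the innovations of $X_t$, the pairs $(\tilde Y_t,Z_t)$ are independent, and $E[\tilde Y_tZ_t]=E[Y_1Z_1]$.

We test this sum against a Riesz-type product. Let $\sigma_t$ be independent random signs, put $\omega_t=\arcsin(Z_t/(2\sqrt{nJ}))$, and let $\Pi=\prod_{t\in I}(\cos\omega_t+\mathrm i\sigma_t\sin\omega_t)$. Then $|\Pi|=1$ and $E\cos\omega_t\ge1-E\sin^2\omega_t\ge1-1/(8n)$. By Jensen's inequality and symmetrization,
$$E\Big|\sum_{t=1}^nY_t\Big|\ge\frac12\Big|E\Big[\Pi\sum_{t\in I}\sigma_t\tilde Y_t\Big]\Big|=\frac{|I|\,|E[Y_1Z_1]|}{4\sqrt{nJ}}(E\cos\omega_1)^{|I|-1}\ge c\sqrt{n/J}\,|E[Y_1Z_1]| .$$
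Divide by $n$, integrate over $x$ and use (5.2). We get $2R\ge E\|\bar g-m_0\|_1\ge c(J/n)^{1/2}$. □

## 6. Entropy in the $V$-norm

The factors in the definition of $\mathcal C$ have bounded support. So for $p>2$ the set $\mathcal C$ lies in a constant multiple of the corresponding set for $p=2$, and $r$ is the same. We may therefore assume $1\le p\le2$ from now on, so that $\kappa=1-1/p$.

Let $\mathcal E_T$ be the set of convolutions $e_0*\dots*e_N$ of real trigonometric polynomials of degree at most $T$ with $\|e_i\|_p\le1$.

**Proposition 6.1.** *For every $\delta>0$, the set $\mathcal C$ has a $(\delta,C\delta^{-1/r})$-net in $L_1$. Its elements vanish outside a fixed bounded interval, and it can be taken to be $\{0\}$ for $\delta\ge C$.*

*Proof:* All members of $\mathcal C$ are supported in the centered interval of length $2(N+1)(A+1)$. Periodize with this period and rescale it to $2\pi$. This respects convolution and changes norms only by constant factors. Let $h=h_0*\dots*h_N$ be the resulting periodic function.

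By Jackson's theorem, each $h_i$ is within $CT^{-\alpha}$ in $L_p$ of a trigonometric polynomial $P_{i,T}$ of degree at most $T$. Expand
$$h=h*W_1+\sum_{l\ge1}h*(W_{2^l}-W_{2^{l-1}}).$$
The $l$-th summand involves only frequencies with $2^{l-1}<|j|<2^{l+1}$. It is unchanged if each $h_i$ is replaced by $(h_i-P_{i,2^{l-1}})*W_{2^{l+1}}$. After a shift of the index we obtain
$$h=\sum_{l\ge0}h^{(l)},\qquad h^{(l)}\in C2^{-lr_0}\mathcal E_{2^l}.$$

Fix an integer $l_0\ge0$ and put $\eta=\min\{1,r_0/(2N+4)\}$. We cover each level separately.

For $l\ge l_0$, apply Proposition 7.1 with $T=2^l$ and $K=2^{l_0-\eta(l-l_0)}$. The radius of the net for level $l$ is at most
$$C2^{-lr_0}K^{-N\kappa}(T/K)^\eta\le C2^{-l_0r}\,2^{-(l-l_0)r_0/2}.$$
The logarithm of its size is at most $C2^{l_0}2^{-\eta(l-l_0)}(1+l-l_0)$. Once $K<1$, the net is $\{0\}$.

For $l<l_0$, apply Proposition 7.1 with $K=T=2^l$. This covers level $l$ by at most $\exp(C2^l)$ sets of diameter $C2^{-lr}$ in a space of dimension $2^{l+1}+1$. By the usual volume bound, each of them has a net of radius $2^{-l_0r}2^{-(l_0-l)}$ and logarithmic size at most $C2^l(1+l_0-l)$.

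Adding the nets over all levels gives a $(C2^{-l_0r},C2^{l_0})$-net. Since $l_0$ is arbitrary and $\mathcal C$ is bounded in $L_1$, the assertion follows. □

**Proposition 6.2.** *For every $\delta>0$, the set $\mathcal G$ has a $(\delta,C\delta^{-1/r})$-net in the $V$-norm.*

*Proof:* In (3.1), replace $h_{\mathbf m}$ by a nearest point of the net from Proposition 6.1 with radius $\delta v_{\mathbf m}^{\beta-\gamma-2}$. All but finitely many of these nets are $\{0\}$. By (3.2) the total error is at most $C\delta\sum_{\mathbf m}v_{\mathbf m}^{-2}\le C\delta$. The logarithm of the number of choices is at most
$$C\delta^{-1/r}\sum_{\mathbf m}v_{\mathbf m}^{-(\beta-\gamma-2)/r},$$
and the series converges by (2.1). Rescaling $\delta$ completes the proof. □

## 7. A covering bound

In this section all functions are $2\pi$-periodic, $1\le p\le2$ and $0<\eta\le1$. Constants depend only on $N$, $p$ and $\eta$.

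**Proposition 7.1.** *For every positive integer $T$ and real $0<K\le T$, the set $\mathcal E_T$ has a net in $L_1$ with radius $CK^{-N\kappa}(T/K)^\eta$ and logarithmic size at most $CK\log(eT/K)$. For $K<1$ the net can be taken to be $\{0\}$.*

The loss depends only on the ratio $T/K$, which is why no logarithm appears in Theorem 2.1. The proof needs three lemmas. The first is a standard count of the kind underlying the entropy bounds of Schütt (1984).

**Lemma 7.1.** *Let $0<q\le1$ and $m>0$. The number of $z\in\mathbb Z^s$ with $\sum_j|z_j|^q\le m$ is at most $\exp(C_qm\log(e+s/m))$.*

*Proof:* For $\tau\ge1$ the number is at most
$$e^{\tau m}\Big(\sum_{z\in\mathbb Z}e^{-\tau|z|^q}\Big)^s\le\exp(\tau m+C_qse^{-\tau}).$$
Take $\tau=\log(e+s/m)$. □

**Definition 7.1.** An integrable real function $h$ is *$K$-sparse* if there are non-negative sequences $E_0,\dots,E_N$ in the unit ball of $\ell_2(\mathbb Z)$ such that
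$$|h[j]|\le E_0(j)\prod_{i=1}^N\max\{1,\sqrt KE_i(j)\},\qquad j\in\mathbb Z .$$

**Lemma 7.2.** *For $1\le K\le T$, the $K$-sparse trigonometric polynomials of degree at most $2T$ have a $(C,CK\log(eT/K))$-net in $L_2$, and hence in $L_1$.*

*Proof:* Let $S$ be the set of $j$ with $|j|\le2T$ and $\sqrt KE_i(j)>1$ for some $i\ge1$. Then $|S|\le NK$ and $\sum_{j\notin S}|h[j]|^2\le1$. For $j\in S$, obtain $z_j$ by rounding the real and imaginary parts of $\sqrt Kh[j]$ towards zero. The real part of $K^{-1/2}\sum_{j\in S}z_je^{\mathrm ijx}$ is within $\sqrt{1+2N}$ of $h$ in $L_2$.

We have $|z_j|\le\prod_{i=0}^N(1+\sqrt KE_i(j))$. The inequality between geometric and arithmetic means and the Cauchy–Schwarz inequality give
$$\sum_{j\in S}|z_j|^{1/(N+1)}\le|S|+\sqrt{K|S|}\le2NK .$$
Put $z_j=0$ outside $S$, and apply Lemma 7.1 to the $2(4T+1)$ real and imaginary parts. □

The next lemma is the main step. As in the proof of the Marcinkiewicz interpolation theorem, we cut functions according to their height. The level at which $u$ is cut depends on the product of the heights of the other factors.

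**Lemma 7.3.** *Let $1<p<2$, $K\ge1$ and $H\ge1$. Suppose real functions $u,e_1,\dots,e_N$ satisfy $\|u\|_p\le2$, $\|u\|_\infty\le4H$ and $\|e_i\|_p\le1$. Then*
$$u*e_1*\dots*e_N=CK^{-N\kappa}H^\eta(h'+h''),$$
*where $\|h'\|_1\le1$ and $h''$ is $K$-sparse.*

*Proof:* For $\nu\in\mathbb Z$ put $y_\nu=2^\nu K^{1/p}$ and
$$e_{i,\nu}=e_i\mathbf 1[y_\nu<|e_i|\le2y_\nu],\qquad\pi_{i,\nu}=\|e_{i,\nu}\|_p^p .$$
Then $\sum_\nu\pi_{i,\nu}\le1$, and
$$\|e_{i,\nu}\|_1\le K^{-\kappa}2^{-\nu(p-1)}\pi_{i,\nu},\qquad\|e_{i,\nu}\|_2^2\le(2y_\nu)^{2-p}\pi_{i,\nu}.\tag{7.1}$$
Define $E_i(j)\ge0$ by
$$E_i(j)^2=\sum_\nu(2y_\nu)^{p-2}|e_{i,\nu}[j]|^2 .$$
By (7.1) and Parseval's identity, $E_i$ lies in the unit ball of $\ell_2$. Since $K^{1/p-1/2}=K^{-\kappa}\sqrt K$, the definition gives
$$|e_{i,\nu}[j]|\le2K^{-\kappa}2^{\nu(1-p/2)}\sqrt KE_i(j).$$
Combining this with the first bound in (7.1), we obtain
$$|e_{i,\nu}[j]|\le2K^{-\kappa}\omega_\nu\max\{1,\sqrt KE_i(j)\},\qquad\omega_\nu=\min\{2^{-\nu(p-1)},2^{\nu(1-p/2)}\}.\tag{7.2}$$
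The series $\sum_\nu\omega_\nu^\eta$ converges because $1<p<2$.

For $\boldsymbol\nu\in\mathbb Z^N$ set
$$e_{\boldsymbol\nu}=e_{1,\nu_1}*\dots*e_{N,\nu_N},\qquad\omega_{\boldsymbol\nu}=\prod_i\omega_{\nu_i},\qquad\tau_{\boldsymbol\nu}=2^{-\nu_1-\dots-\nu_N}.$$
Split $u=u'_{\boldsymbol\nu}+u''_{\boldsymbol\nu}$ with $u'_{\boldsymbol\nu}=u\mathbf 1[|u|>\tau_{\boldsymbol\nu}]$. Then
$$\|u'_{\boldsymbol\nu}\|_1\le4\tau_{\boldsymbol\nu}^{1-p},\qquad\|u''_{\boldsymbol\nu}\|_2\le2\min\{\tau_{\boldsymbol\nu},4H\}^{1-p/2}.$$
Moreover,
$$u*e_1*\dots*e_N=\sum_{\boldsymbol\nu}u'_{\boldsymbol\nu}*e_{\boldsymbol\nu}+\sum_{\boldsymbol\nu}u''_{\boldsymbol\nu}*e_{\boldsymbol\nu},\tag{7.3}$$
and both series converge absolutely in $L_1$.

By (7.1), $\|e_{\boldsymbol\nu}\|_1\le K^{-N\kappa}\tau_{\boldsymbol\nu}^{p-1}\prod_i\pi_{i,\nu_i}$. So the first series in (7.3) has $L_1$-norm at most $4K^{-N\kappa}$.

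By (7.2), the $j$-th Fourier coefficient of the second series is bounded in modulus by
$$2^NK^{-N\kappa}\,U(j)\prod_{i=1}^N\max\{1,\sqrt KE_i(j)\},\qquad U(j)=\sum_{\boldsymbol\nu}\omega_{\boldsymbol\nu}\,|u''_{\boldsymbol\nu}[j]| .$$
The definition of $\omega_\nu$ gives $\omega_{\boldsymbol\nu}\tau_{\boldsymbol\nu}^{1-p/2}\le1$. Using Parseval's identity and $\min\{1,x\}\le x^\eta$, we find
$$\|U\|_{\ell_2}\le2\sum_{\boldsymbol\nu}\min\{1,4H\omega_{\boldsymbol\nu}\}\le2(4H)^\eta\Big(\sum_\nu\omega_\nu^\eta\Big)^N\le CH^\eta .$$
The lemma follows with $E_0=U/(CH^\eta)$. □

*Proof of Proposition 7.1:* Every member of $\mathcal E_T$ has $L_1$-norm at most one. This settles the cases $K<1$ and $p=1$. Assume $K\ge1$ from now on.

If $p=2$, then $K^{N/2}e_0*\dots*e_N$ is $K$-sparse, with $E_i(j)=|e_i[j]|$. Lemma 7.2 gives the assertion.

Let $1<p<2$ and put $H=T/K$. To a real polynomial $e$ of degree at most $T$ with $\|e\|_p\le1$, assign the vector $z\in\mathbb Z^{8T}$ obtained by rounding the numbers $e(x_k)/H$ towards zero. By (2.2), $\sum_k|z_k|\le15K$. By Lemma 7.1, at most $\exp(CK\log(eT/K))$ such vectors occur. For each of them fix one polynomial $\tilde e$ to which it is assigned. Then $\|\tilde e\|_p\le1$, and (2.2) gives $\|e-\tilde e\|_\infty\le4H$ for every $e$ with the same vector.

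Now telescope:
$$e_0*\dots*e_N=\tilde e_0*\dots*\tilde e_N+\sum_{i=0}^N\tilde e_0*\dots*\tilde e_{i-1}*(e_i-\tilde e_i)*e_{i+1}*\dots*e_N .$$
The first term ranges over a set of logarithmic size at most $CK\log(eT/K)$. Each of the other terms satisfies the assumptions of Lemma 7.3 with $u=e_i-\tilde e_i$, and is unchanged by convolution with $W_T$. It therefore equals
$$CK^{-N\kappa}H^\eta\,(h'*W_T+h''*W_T).$$
Here $\|h'*W_T\|_1\le3$, and $h''*W_T$ is a $K$-sparse polynomial of degree at most $2T$. Discard $h'*W_T$ and replace $h''*W_T$ by a nearest point of the net in Lemma 7.2. Doing this for all $N+1$ terms produces the required net. □

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press (2013).

[2] R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer (1993).

[3] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer (2001).

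[4] I. Diakonikolas, D. M. Kane and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662 (2015).

[5] D. L. Donoho and I. M. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303 (1994).

[6] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard. Density estimation by wavelet thresholding. *Ann. Statist.* **24**, 508–539 (1996).

[7] C. Duval and J. Kappus. Nonparametric adaptive estimation for grouped data. arXiv:1606.01117 (2016).

[8] E. W. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525 (1994).

[9] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248 (2004).

[10] B. S. Kashin and V. N. Temlyakov. On best $m$-term approximations and the entropy of sets in the space $L_1$. *Math. Notes* **56**, 1137–1157 (1994).

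[11] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press (1989).

[12] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859 (1959).

[13] A. Saavedra and R. Cao. Rate of convergence of a convolution-type estimator of the marginal density of an MA(1) process. *Stochastic Process. Appl.* **80**, 129–155 (1999).

[14] A. Schick and W. Wefelmeyer. Functional convergence and optimality of plug-in estimators for stationary densities of moving average processes. *Bernoulli* **10**, 889–917 (2004).

[15] A. Schick and W. Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35**, 815–843 (2007).

[16] A. Schick and W. Wefelmeyer. Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. *Alea* **4**, 117–129 (2008).

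[17] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* **40**, 121–128 (1984).

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633 (1967).

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer (2009).

[20] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**, 768–774 (1985).
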